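\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{O}}

\title{Proper Learning of Massart Halfspaces\\ from a Nearly Linear Number of Samples}
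\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Forster transform rescales a point set so that no single point dominates any direction.
We show that one set of noisy labels can be reused across a long sequence of Forster transforms,
even though the transforms are chosen using those labels.
As an application, we give a polynomial-time \emph{proper} learner for halfspaces on $\R^d$ with
Massart noise of rate $\eta$. For every distribution on the examples, it outputs a halfspace of error at most $\eta+\eps$ from
$\tO\big(\eta d/\eps^2+d/(\eps(1-2\eta)^3)\big)$ samples. This bound involves neither a margin nor the bit complexity of the examples.
The previous proper learner needed a number of samples polynomial in both the dimension and the bit complexity.
When $\eta=O(\eps)$, our bound matches the optimal noiseless rate $d/\eps$ up to logarithmic factors.
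The same number of samples suffices to convert any given classifier into a halfspace whose error is larger by at most $\eps$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

This paper studies how many examples an efficient algorithm needs in order to learn a halfspace with Massart noise,
when nothing is assumed about the distribution of the examples.
Diakonikolas, Kane and Tzamos~\cite{DKT21} showed that $\poly(d/\eps)$ examples suffice,
whatever their bit complexity. Their learner is \emph{improper}: its hypothesis is a long list of
partial classifiers, each acting in its own coordinate system.
We show that the hypothesis can be a single halfspace, and that the sample size can at the same time be nearly linear in $d$.

\paragraph{Halfspaces with Massart Noise}
A halfspace on $\R^d$ is a function $x\mapsto\sgn(w\cdot x-\theta)$, with the convention $\sgn(0)=1$.
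The noise model is the following~\cite{MN06}.

\begin{definition}[Massart Noise]
Let $0\le\eta<1/2$. A distribution $\D$ on $\R^d\times\{\pm1\}$ is an \emph{$\eta$-Massart halfspace distribution}
if there is a halfspace $f$ such that $\Pr_{(x,y)\sim\D}[y\ne f(x)\mid x]\le\eta$ almost surely.
The error of a classifier $h$ is $\err(h)=\Pr_{(x,y)\sim\D}[h(x)\ne y]$.
A learner receives $\eta$ and i.i.d.\ samples from $\D$. It is \emph{proper} if its output is a halfspace.
\end{definition}

Let $b$ bound the bit complexity of the examples.
The first efficient learner, due to Diakonikolas, Gouleakis and Tzamos~\cite{DGT19}, is improper and reaches error $\eta+\eps$
with $\poly(d,b,1/\eps)$ samples. Statistical Query and cryptographic lower bounds~\cite{NT22,DKMR22}
indicate that error about $\eta$ is the right target for efficient algorithms.
Chen, Koehler, Moitra and Yau~\cite{CKMY20}, building on~\cite{Coh97}, gave a proper learner with
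$\tO(\poly(d,b)/\eps^3)$ samples. With $\tO(\poly(d,b)/\eps^4)$ samples, they also solved the problem of
\emph{knowledge distillation}, in which a given classifier must be replaced by an almost equally accurate halfspace.
The dependence on $b$ was removed from the sample size in~\cite{DKT21}, and then from the number of
arithmetic operations in~\cite{DTK23}. Both of these learners are improper.

Sharper bounds are known under a margin assumption. If the target has margin $\gamma$, then
$\tO(1/(\gamma^2\eps^2))$ samples suffice for efficient proper learning~\cite{CKST24,DZ24}, and~\cite{CKST24} asks for a
margin-free bound of order $d/\eps^2$. At constant noise rates, there is Statistical Query evidence that efficient
algorithms need the quadratic dependence on $1/\eps$~\cite{DDKWZ23}.
On the other hand, when there is no noise, linear programming is a proper learner with $\tO(d/\eps)$ samples.
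We therefore ask:
\begin{center}
\emph{Can Massart halfspaces be learned efficiently and properly from a sample\\
whose size is nearly linear in $d$ and independent of $b$?}
\end{center}
We show that they can, at a rate that approaches the noiseless one as $\eta$ decreases.

\subsection{Our Results and Techniques}

The notation $\tO$ hides factors polylogarithmic in $d$, $1/\eps$, $1/(1-2\eta)$ and the inverse failure probability.
It hides no dependence on $b$. Our main result is the following (see Theorem~\ref{thm:main} for the detailed statement).

\begin{theorem}[Main Learning Result]\label{thm:informal}
There is an algorithm that draws
\[
n=\tO\left(\frac{\eta\, d}{\eps^2}+\frac{d}{\eps\,(1-2\eta)^3}\right)
\]
examples from an $\eta$-Massart halfspace distribution on $\R^d\times\{\pm1\}$, runs in $\poly(n,b)$ time,
and with high probability outputs a \emph{halfspace} $h$ with $\err(h)\le\eta+\eps$.
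If it can also evaluate an arbitrary fixed classifier $h^\circ$, then $\err(h)\le\min\{\eta,\err(h^\circ)\}+\eps$.
\end{theorem}

Suppose that $\eta$ is bounded away from $1/2$. Then the bound is at most $\tO(d/\eps^2)$, and it is $\tO(d/\eps)$ when $\eta=O(\eps)$.
Replacing $\eps$ by $\eps+\eta/100$ shows that $\tO(d/\eps)$ samples always suffice for error $1.01\eta+\eps$.
We know of no earlier efficient proper learner for Massart noise whose sample size is independent of $b$ and of the margin.

We do not claim that the factor $(1-2\eta)^{-3}$ is optimal. If $1-2\eta\le\eps$, a majority vote over the labels already gives error $\eta+\eps$.
So $\tO(d/\eps^4)$ samples suffice for error $\eta+\eps$ uniformly in $\eta$, and Theorem~\ref{thm:informal} implies the main theorem of~\cite{DKT21}.
The number of arithmetic operations still depends on $b$. For a proper learner, removing this dependence would give a
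strongly polynomial algorithm for linear programming~\cite{DTK23}.

\paragraph{Brief Overview of the~\cite{DKT21} Algorithm}
Let $x_1,\dots,x_n$ be the examples, $y\in\{\pm1\}^n$ their labels, and $\sgn(w^*\cdot x)$ the target.
For our purposes, a Forster transform~\cite{For02} is a way of producing the following object.

\begin{definition}[Scaling and Score]\label{def:scaling}
Let $c\in\Q_{\ge0}^n$ be nonzero, let $W=\{(c_j\,w\cdot x_j)_{j\le n}:w\in\R^d\}$, and let $H$ be the orthogonal projection of $\R^n$ onto $W$.
We call $c$ a \emph{$k$-scaling} if $H_{jj}\le1/k$ for all $j$.
Its \emph{target vector} $z^*\in W$ is the vector $(c_j\,w^*\cdot x_j)_{j\le n}$ divided by its $\ell_1$-norm. Its \emph{score} is $y\cdot z^*$.
\end{definition}

Any $m$ examples support a scaling with $k=\Omega(m/d)$. The entries of $z^*$ are at most $1/k$ in absolute value.
So, if the scaling is chosen independently of the labels, its score is at least about $1-2\eta-\sqrt{\eta/k}$.
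Convex optimization then finds a vector in $W$ that correlates with $y$ equally well, and this vector labels some of the points accurately.
Following~\cite{DGT19}, the learner of~\cite{DKT21} sets this region aside, draws new examples, and repeats.

\paragraph{The Obstacle to Proper Learning}
A proper learner cannot set a region aside. It can instead use a scaling of the misclassified points to find a cutting plane~\cite{Coh97,CKMY20}.
The number of cuts grows with $b$, so we cannot draw new examples for each one.
Reusing the examples is dangerous. The vector $z^*$ may be concentrated on only $k$ points, and
a scaling that depends on the labels may select points that are mostly noisy. One such scaling can cut off $w^*$.

\paragraph{Our Approach}
We access the labels through randomized queries and record, for each label separately, how much the answers reveal about it.
The largest of these amounts is the \emph{exposure} of the algorithm (Definition~\ref{def:exposure}).
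Our basic tool says that low exposure protects the score.

\begin{theorem}[Label Reuse; informal version of Theorem~\ref{thm:reuse}]\label{thm:reuse-informal}
With high probability, a $k$-scaling chosen by a procedure of small exposure $\rho$ has score at least
$1-2\eta-\tO\big(\eta\rho+\sqrt{\eta/k}+1/k\big)$.
\end{theorem}

The learner has two stages. The first computes, with low exposure, a labeling $h$ of the sample that has error $\eta+O(\eps)$.
It never reveals the solution of a convex program. It reveals the large coordinates first, one magnitude at a time, and stops
as soon as it holds a useful partial labeling. This ties the information revealed to the progress made.

The second stage turns $h$ into a halfspace. It keeps a vector $p$ of \emph{synthetic} labels and runs the
ellipsoid method on $p$ alone. If the method finds a halfspace, then either this halfspace is as good as $h$, or their
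difference tells us how to move $p$ towards $y$. If the method fails, Carath\'eodory's theorem gives $d+1$ scalings,
on one of which $p$ must be inaccurate. A single query then finds a correction.
In this way the $\poly(d,b)$ steps of the ellipsoid method never touch the true labels.
A weighted potential function bounds both the number of corrections and the exposure.

\paragraph{Relation to Earlier Techniques}
Several ingredients come from differential privacy. Our plain queries are the exponential mechanism~\cite{MT07}.
That privacy permits sample reuse was shown in~\cite{DFHPRR15}, and we argue through the posterior distribution as in~\cite{JLNRSS20}.
Separate budgets for individual data points appear in~\cite{FZ21}, and charging according to the realized outcome appears in~\cite{GLMRT10,CL23}.
Correcting synthetic data on violated tests is the idea behind private multiplicative weights~\cite{HR10} and multicalibration~\cite{HKRR18}.
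The first stage uses Maurey's sampling method~\cite{Pis81} at several scales, in the spirit of~\cite{BLM89}, and it measures progress by
the LeakyReLU loss used in~\cite{DGT19}. We prove everything we need from these sources.

\subsection{Preliminaries}\label{ssec:prelims}

We write $[n]=\{1,\dots,n\}$, $e_j$ for the standard basis vectors, and $\Ent$ for Shannon entropy in nats.
For $h\in[-1,1]^n$, let $\loss(h)=(n-y\cdot h)/2$. If $h\in\{\pm1\}^n$, this is the number of disagreements with $y$.

Until the proof of Theorem~\ref{thm:main}, we work with fixed distinct points $x_1,\dots,x_n\in\Z^d$ of bit complexity at most $b$,
and a fixed $w^*$ with $w^*\cdot x_j\ne0$ for all $j$.
The indicators $\xi_j=\mathbf 1[y_j\ne\sgn(w^*\cdot x_j)]$ are independent, and $\E[\xi_j]\le\eta$.
The parameters $0<\eps\le\eta<1/2$ are rationals with $O(\log n)$ bits. We put
\[
\beta=1-2\eta,\qquad L=\lceil\log_2n\rceil,\qquad\Lambda=L^2 ,
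\]
and we assume that $n$ exceeds a large universal constant and that
\begin{equation}\label{eq:n}
n\ \ge\ \Lambda^9\left(\frac{\eta d}{\eps^2}+\frac{d}{\eps\beta^3}\right).
\end{equation}
In particular, $L$ and $\Lambda/L$ exceed any universal constant that we need. We have not optimized the logarithmic factors.
From now on, ``with high probability'' means with failure probability $n^{O(1)}e^{-\Omega(\Lambda)}$, where the constants are universal.
This notion is preserved by union bounds over $n^{O(1)}$ events.

We use the following known results.

\begin{fact}[{\cite[Theorem 1.4]{DKT21}}]\label{fact:forster}
Given a finite nonempty set $S\subset\Z^d\setminus\{0\}$, one can compute in deterministic polynomial time a nonzero subspace $V$ with
$|S\cap V|\ge|S|\dim(V)/d$, and an invertible linear map $A:V\to V$, such that
$\frac1{|S\cap V|}\sum_{x\in S\cap V}\frac{(Ax)(Ax)^T}{\|Ax\|_2^2}\succeq\frac{1}{2\dim(V)}I_V$.
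\end{fact}

\begin{fact}[Freedman's Inequality~\cite{Fre75}]\label{fact:freedman}
For martingale differences bounded by $B$ in absolute value, the probability that their sum is at least $x$ while the sum of their
conditional variances is at most $V$ is at most $\exp(-x^2/(2V+2Bx/3))$.
\end{fact}

\begin{fact}[Relative VC Inequality; see~\cite{BBL05}]\label{fact:vc}
With probability $0.99$ over $n$ i.i.d.\ labeled examples, every halfspace $h$ on $\R^d$, with empirical error $\widehat{\err}(h)$, satisfies
$\err(h)\le\widehat{\err}(h)+O\big(\sqrt{\widehat{\err}(h)\,d\log (n)/n}+d\log(n)/n\big)$.
\end{fact}

\section{Reusing Labels Across Scalings: Proof of Theorem~\ref{thm:reuse-informal}}\label{sec:reuse}

We first record how scalings are computed.

\begin{proposition}\label{prop:scaling}
Given a nonempty $M\subseteq[n]$, one can compute in deterministic $\poly(n,b)$ time an $\frac{|M|}{8d}$-scaling $c(M)$ supported in $M$.
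Moreover, every $k$-scaling satisfies
\begin{equation}\label{eq:H}
\|He_j\|_2^2\le1/k,\qquad|H_{ij}|\le1/k,\qquad\|z^*\|_\infty\le1/k .
\end{equation}
\end{proposition}

\begin{proof}
Apply Fact~\ref{fact:forster} to $\{x_j:j\in M\}$. For $j\in M$ with $x_j\in V$, let $c_j$ be a power of two with $1\le c_j\|Ax_j\|_2\le2$,
and let $u_j=c_jAx_j$. For all other $j$, let $c_j=0$ and $u_j=0$. Then $W=\{(w\cdot u_j)_j:w\in V\}$ and
$\Sigma=\sum_ju_ju_j^T\succeq\frac{|M|}{2d}I_V$. Hence $H_{jj}=u_j^T\Sigma^{-1}u_j\le8d/|M|$.
The bounds~\eqref{eq:H} follow from $\|He_j\|_2^2=H_{jj}$, from $H_{ij}^2\le H_{ii}H_{jj}$, and from $z^*=Hz^*$.
\end{proof}

Next we specify how our procedures access the labels.

\begin{definition}[Queries]\label{def:query}
A query consists of a finite set $\cO$ of outcomes, vectors $r_o\in\R^n$ and numbers $\lambda_o$ for $o\in\cO$, and a nonempty polytope $\cP$ of
probability distributions on $\cO$. For $u\in\R^n$, let $\pi(u)$ be the unique maximizer over $\cP$ of
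\[
F_u(\pi)=\textstyle\sum_o\pi_o\,(r_o\cdot u+\lambda_o)+\Ent(\pi).
\]
We use two kinds of queries.
\begin{itemize}[leftmargin=*]
\item In a \emph{plain} query, $\cP$ contains all distributions, and the answer is drawn from $\pi(y)$. Thus $o$ has probability proportional to
$\exp(r_o\cdot y+\lambda_o)$. The \emph{jump} of the query is $4\max_o\|r_o\|_\infty$.
\item In a \emph{smoothed} query with parameter $\sigma>0$, we require that $|\cO|\le2n+1$ and that all $r_o$ lie in the space $W$ of a $k$-scaling.
With probability $n^{-3}$ the answer is uniform in $\cO$. Otherwise it is drawn from $\pi(y+\sigma g)$, for a fresh $g\sim N(0,I_n)$ that is not revealed.
The \emph{jump} of the query is $\sqrt{\Lambda/(k\sigma^2)}$.
\end{itemize}
A query with answer $o$ puts \emph{load} $r_{o,j}^2$ on the index $j$.
\end{definition}

\begin{definition}[Exposure]\label{def:exposure}
Consider a procedure that knows $x_1,\dots,x_n$ and accesses $y$ only through a bounded number of adaptive queries.
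Its \emph{transcript} $T$ consists of the answers and of its own coin tosses.
It has \emph{exposure} $\rho$ if, on every transcript, all jumps are at most $\rho$ and the total load on each index is at most $\rho^2$.
\end{definition}

The load depends only on the answer that was actually given, so a procedure can keep track of it.
The next proposition shows that loads control the effect of one label. It is stated in terms of
$\Delta(P,P')=\sum_o(P_o-P'_o)^2/(P_o+P'_o)$, where $0/0=0$. This function is jointly convex.

\begin{proposition}\label{prop:one-query}
Let $P$ and $P'$ be the distributions of the answer to a query under two label vectors that differ only in coordinate $j$. Then:
\begin{enumerate}
\item For every $o$, $|\ln(P_o/P'_o)|$ is at most the jump of the query.
\item $\Delta(P,P')\le4\sum_o(P_o+P'_o)\,r_{o,j}^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a plain query, each exponent changes by at most $2\max_o\|r_o\|_\infty$, and so does the logarithm of the normalizing constant.
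This gives Item 1 for plain queries.

For a smoothed query, the probability of $o$ as a function of a real label vector $u$ is $P_o(u)=\E[\phi(u+\sigma g)]$,
where $\phi$ takes values in $[1/(3n^4),1]$ and $\phi(u)$ depends only on $Hu$.
The vector $(I-H)g$ has mean zero and is independent of $Hg$. Differentiating the Gaussian density therefore gives
\[
\partial_j\ln P_o(u)=\frac{\E[\phi(u+\sigma g)\,(Hg)_j]}{\sigma P_o(u)}=\frac{\E_\mu[(Hg)_j]}{\sigma},
\]
where $\mu$ is a probability measure with density at most $3n^4$ with respect to the law of $g$.
Since $(Hg)_j$ is Gaussian with variance at most $1/k$, Jensen's inequality gives
$\exp(s\,\E_\mu[(Hg)_j])\le3n^4e^{s^2/(2k)}$ for all real $s$. Thus $|\E_\mu[(Hg)_j]|\le\sqrt{2\ln(3n^4)/k}$.
Integrating over $u_j\in[-1,1]$ and using $8\ln(3n^4)\le\Lambda$ proves Item 1.

For Item 2, the inequality $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$ on $[-1,1]$ implies that
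\begin{equation}\label{eq:midpoint}
2\,\Ent\big(\tfrac{\pi+\pi'}2\big)-\Ent(\pi)-\Ent(\pi')\ \ge\ \tfrac12\Delta(\pi,\pi')
\end{equation}
for all distributions $\pi,\pi'$. Take $\pi=\pi(u)$ and $\pi'=\pi(u')$. Their midpoint lies in $\cP$. Adding the inequalities
$F_u(\pi)\ge F_u(\frac{\pi+\pi'}2)$ and $F_{u'}(\pi')\ge F_{u'}(\frac{\pi+\pi'}2)$, and using~\eqref{eq:midpoint}, we obtain
\begin{equation}\label{eq:stability}
\Delta(\pi,\pi')\ \le\ \textstyle\sum_o(\pi_o-\pi'_o)\,r_o\cdot(u-u').
\end{equation}
If $u-u'=\pm2e_j$, the Cauchy--Schwarz inequality turns this into $\Delta(\pi,\pi')\le4\sum_o(\pi_o+\pi'_o)r_{o,j}^2$.
This settles plain queries. For smoothed queries, we average over $g$ and over the uniform component, using the joint convexity of $\Delta$.
\end{proof}

We can now state and prove the formal version of Theorem~\ref{thm:reuse-informal}.

\begin{theorem}[Label Reuse]\label{thm:reuse}
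Fix $k\ge1$ and a procedure of exposure $\rho\le1/\Lambda$. Consider a $k$-scaling that is a function of the transcript
(it may be undefined on some transcripts). With high probability over the labels and the transcript, the scaling, if defined, has score at least
$\beta-4\Lambda\big(\eta\rho+\sqrt{\eta/k}+1/k\big)$.
\end{theorem}

\begin{proof}
Fix $y$ and $j$, and let $y'$ be $y$ with coordinate $j$ flipped. Let $Z_j=\ln(\Pr[T\mid y]/\Pr[T\mid y'])$ and $\theta=1/(40\rho)\ge1$.
We first show that
\begin{equation}\label{eq:moment}
\E\big[e^{\theta|Z_j|}\mid y\big]\le3 .
\end{equation}
Condition on the history before some query. Let $o\sim P$ be its answer, and put $\ell=\ln(P_o/P'_o)$ and $r=r_{o,j}$.
We have $|\ell|\le\rho$ and $|r|\le\rho$. Since $\rho$ is small, $P'\le2P$, and Proposition~\ref{prop:one-query} gives
\[
\tfrac13\E[\ell^2]\le\E\Big[\frac{(1-e^{-\ell})^2}{1+e^{-\ell}}\Big]=\Delta(P,P')\le12\,\E[r^2].
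\]
Also $\E[e^{-\ell}]=1$, so $0\le\E[\ell]=\E[e^{-\ell}-1+\ell]\le\E[\ell^2]$.
For either sign, the variable $X=\pm\theta\ell-200\theta^2r^2$ satisfies $|X|\le1$. Hence
\[
\E[e^X]\le1+\E[X]+\E[X^2]\le1+\theta^2\,\E[r^2]\,\big(108-200+2\cdot200^2\theta^2\rho^2\big)\le1 .
\]
The products of the variables $e^X$ over successive queries thus form a supermartingale. The values $\ell$ sum to $Z_j$, and the values $r^2$ sum to at most $\rho^2$.
It follows that $\E[e^{\pm\theta Z_j}\mid y]\le e^{1/8}$, which proves~\eqref{eq:moment}.

Now let $y$ be random. By Bayes' rule, $\Pr[\xi_j=1\mid T,(\xi_i)_{i\ne j}]\le\eta e^{|Z_j|}$; note that $|Z_j|$ does not depend on $\xi_j$.
Let $q_j=\Pr[\xi_j=1\mid T,\xi_1,\dots,\xi_{j-1}]$. Jensen's inequality and~\eqref{eq:moment} give $\E[(q_j/\eta)^\theta]\le3$.
By Markov's inequality, except with probability $3ne^{-\Lambda/40}$, all $j$ satisfy
\[
q_j\le\eta e^{\Lambda\rho}\le\eta(1+2\Lambda\rho)\le3\eta .
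\]
Conditioned on $T$, the vector $z^*$ is fixed, and the variables $|z_j^*|(\xi_j-q_j)$ are martingale differences bounded by $1/k$.
On the event above, their conditional variances sum to at most $3\eta/k$. By Fact~\ref{fact:freedman}, with high probability,
\[
\textstyle\sum_j|z^*_j|\,\xi_j\ \le\ \eta(1+2\Lambda\rho)+\sqrt{\Lambda\eta/k}+\Lambda/k .
\]
The theorem follows, because the score equals $1-2\sum_j|z_j^*|\xi_j$.
\end{proof}

\section{Labeling the Sample with Low Exposure}\label{sec:label}

In this section we construct the first stage of the learner. In statements about running time, a query counts as one step.
Appendix~\ref{app:precision} explains how queries are implemented.

\begin{theorem}\label{thm:label}
There is a $\poly(n,b)$-time procedure of exposure $\beta/\Lambda^{3/2}$ that outputs a vector $h\in\{-1,0,1\}^n$ such that,
with high probability, $\loss(h)\le(\eta+4\eps)n$.
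\end{theorem}

The main step extracts a fractional partial labeling $v$ from one scaling. The number $q$ below plays two roles:
it bounds the load from above, and it bounds the surplus correlation of $v$ from below.

\begin{proposition}\label{prop:select}
There is a polynomial-time procedure with the following guarantees. Its input is a $k$-scaling supported in a set $M$, where $k\ge1$, and numbers $R\ge1$ and $\alpha$ with
$\Lambda^4R/k\le\alpha\le\beta/4$. It makes at most $3n\Lambda$ queries, and it either aborts or returns a vector $v\in[-1,1]^n$ supported in $M$ and a number $q\in[1,|M|]$.
\begin{enumerate}
\item On every transcript, all jumps are at most $\sqrt\Lambda/R$, and each index receives load at most $\Lambda^6/(k\alpha)^2$.
If the procedure does not abort, the loads of all indices sum to at most $q\Lambda^6/(k\alpha)^2$.
\item For every fixed $y$ for which the score is at least $\beta-\alpha$, with high probability the procedure does not abort and
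\begin{equation}\label{eq:surplus}
y\cdot v\ \ge\ (\beta-4\alpha)\|v\|_1+\alpha q/\Lambda .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\tau=\alpha/\Lambda^2$, $\sigma=R/\sqrt k$ and $t_l=2^{-l}/k$. Let $\cO=(M\times\{\pm1\})\cup\{\bot\}$, and put $a_{(i,s)}=sHe_i$ and $a_\bot=0$.
For a distribution $\pi$ on $\cO$, let $\nu(\pi)=\sum_{i\in M}(\pi_{(i,1)}-\pi_{(i,-1)})e_i$.
The procedure starts with $u_0=0$ and does the following for the levels $l=0,\dots,L-1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\cP_l$ be the set of distributions $\pi$ on $\cO$ such that
\[
u_l+\nu(\pi)\in W,\qquad\pi_{(i,1)}+\pi_{(i,-1)}\le t_l\ \text{ for all }i\in M,\qquad\pi_\bot\ge\textstyle\sum_{l'<l}\|D_{l'}\|_1 .
\]
Abort if $\cP_l$ is empty.
\item Ask $2^l\Lambda$ times the smoothed query with polytope $\cP_l$, vectors $r_o=a_o/\tau$, offsets $\lambda_o=0$ and parameter $\sigma$.
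Abort as soon as, for some $j$, the sum of $a_{o,j}^2$ over the answers of this level exceeds $4\Lambda/k^2$.
\item Let $\hat\nu$ be the average of $a_o$ over these answers, minus $(I-H)u_l$. Define $D_l\in\R^n$ by
$D_{l,j}=\sgn(\hat\nu_j)\max\{|\hat\nu_j|-t_l/4,0\}$, and let $u_{l+1}=u_l+D_l$.
Abort if $\|D_l\|_\infty>t_l$ or $\|D_l\|_1>1$.
\item Write $E_l=y\cdot D_l-(\beta-4\alpha)\|D_l\|_1$. Ask the plain query with outcomes ``stop'' and ``go'' in which the odds of ``stop'' are
$\exp\big((E_l-\frac{3\alpha}{4L})/\tau\big)$. Here $r_{\rm stop}=D_l/\tau$ and $r_{\rm go}=0$.
On ``stop'', return $v=D_l/t_l$ and $q=\min\{1/t_l,|M|\}$.
\end{enumerate}
If no level returns, the procedure aborts. All the vectors above are supported in $M$.

\paragraph{Jumps and Loads}
The smoothed queries have jump $\sqrt\Lambda/R$. The plain queries have jump at most $4/(k\tau)\le4/(\Lambda^2R)$.
By~\eqref{eq:H} and the rule in Step (b), the smoothed queries of one level put load at most $5\Lambda/(k\tau)^2$ on each index.
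The answer ``stop'' adds at most $1/(k\tau)^2$. Thus each index receives at most $(5L\Lambda+1)/(k\tau)^2\le\Lambda^6/(k\alpha)^2$.

Suppose that the procedure returns at level $l$. At most $2^{l+1}\Lambda$ answers carry any load, and each of them has $\|r_o\|_2^2\le1/(k\tau^2)$.
So the loads sum to at most $2\Lambda^5t_l^{-1}/(k\alpha)^2$. They also sum to at most $|M|\Lambda^6/(k\alpha)^2$. This proves Item 1.

\paragraph{Analysis of One Level}
For $l\le L$, let $V_l=\max_{\pi\in\cP_l}y\cdot(u_l+\nu(\pi))$, where $\cP_L$ is defined as in Step (a).
By~\eqref{eq:H}, the positive and negative parts of $z^*$ form an element of $\cP_0$. Hence $V_0\ge\beta-\alpha$.
We claim that if $\cP_l$ is nonempty, then with high probability level $l$ does not abort, $\cP_{l+1}$ is nonempty, and $V_{l+1}\ge V_l-\alpha/\Lambda$.

Let $\bar\pi=\E_g[\pi(y+\sigma g)]\in\cP_l$ and $\bar\nu=\nu(\bar\pi)$. Let $\pi^\circ$ attain $V_l$, and let $\pi=\pi(y+\sigma g)$.
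The vector $z=\nu(\pi)-\nu(\pi^\circ)$ lies in $W$ and has $\|z\|_1\le2$. Since $\sum_o(\pi_o-\pi_o^\circ)r_o=Hz/\tau=z/\tau$, the optimality of $\pi$ gives
$(y+\sigma g)\cdot z\ge-\tau\ln(2n+1)$. Moreover, $g\cdot z\le2\|Hg\|_\infty$ and $\E\|Hg\|_\infty\le\sqrt{2\ln(2n)/k}$. Taking expectations,
\begin{equation}\label{eq:value}
y\cdot(u_l+\bar\nu)\ \ge\ V_l-\tau\ln(2n+1)-2(R/k)\sqrt{2\ln(2n)}\ \ge\ V_l-\alpha/\Lambda .
\end{equation}

The answers in Step (b) are i.i.d., and there are $\Lambda/(kt_l)$ of them. The mean of $a_o$ is $(1-n^{-3})H\bar\nu$.
As $t_l\ge1/(nk)$, this is within $t_l/8$ of $H\bar\nu$ in each coordinate. Further, $|a_{o,j}|\le1/k$ and
\[
\E[a_{o,j}^2]\ \le\ t_l\textstyle\sum_iH_{ij}^2+n^{-3}k^{-2}\ \le\ 2t_l/k .
\]
By the Chernoff bound, Step (b) aborts with probability at most $ne^{-\Omega(\Lambda)}$.
Since $u_l+\bar\nu\in W$, we have $\bar\nu=H\bar\nu-(I-H)u_l$. Fact~\ref{fact:freedman} thus gives $\|\hat\nu-\bar\nu\|_\infty\le t_l/4$ with high probability.

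In that case each $D_{l,j}$ lies between $0$ and $\bar\nu_j$, so Step (c) does not abort. Also,
\[
\|\bar\nu-D_l\|_\infty\le t_{l+1},\qquad\|\bar\nu-D_l\|_1=\|\bar\nu\|_1-\|D_l\|_1,\qquad u_{l+1}+(\bar\nu-D_l)=u_l+\bar\nu\in W .
\]
So the positive and negative parts of $\bar\nu-D_l$, with the remaining mass on $\bot$, form an element of $\cP_{l+1}$.
Together with~\eqref{eq:value}, this proves the claim.

\paragraph{Stopping}
We have $\alpha/(4L\tau)\ge\Lambda$. Hence, with high probability, Step (d) answers ``stop'' whenever $E_l\ge\alpha/L$, and ``go'' whenever $E_l<\alpha/(2L)$.
Assume this, and assume the conclusion of the claim at every level that is executed.
If no level returned, then $V_L\ge\beta-2\alpha$, and so $y\cdot u_L\ge V_L-nt_L\ge\beta-3\alpha$.
Since $\cP_L$ is nonempty, $\sum_l\|D_l\|_1\le1$. As $\beta-4\alpha\ge0$, we get $\sum_lE_l\ge\alpha$. Then some $E_l$ is at least $\alpha/L$, a contradiction.
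So the procedure returns at a level with $E_l\ge\alpha/(2L)\ge\alpha/\Lambda$. Dividing by $t_l$ gives~\eqref{eq:surplus}.
\end{proof}

Algorithm~\ref{alg:label} applies this procedure repeatedly. A call may have a large $q$ and yet label few points.
Such a call earns a surplus by~\eqref{eq:surplus}. We spend the surplus on increasing $\alpha$, which makes all later calls of the epoch cheaper.

\begin{algorithm}[H]
\caption{Labeling the Sample}\label{alg:label}
\begin{algorithmic}[1]
\State Let $h=0$ and $U=[n]$.
\For{each epoch $m=n,\ \frac34n,\ (\frac34)^2n,\dots$ with $m>\eps n$}
\State Let $k=m/(16d)$, $\ R=\lceil\sqrt{\eta k}\rceil+\lceil\Lambda^2/\beta\rceil$, and $\alpha=\alpha_0=\Lambda^4R/k$.
\While{$|U|>3m/4$}
\State\label{line:early} If $\alpha>\beta/4$, return $h$.
\State Let $M$ be the set of $j\in U$ whose load in this epoch is at most $1/(2R^2)$.
\State Get $(v,q)$ from Proposition~\ref{prop:select} applied to $c(M),k,R,\alpha$. If it aborts, return $h$.
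\State Independently for each $j\in M$, with probability $|v_j|$, set $h_j=\sgn(v_j)$ and remove $j$ from $U$.
\State Set $\alpha\gets\alpha+\alpha_0q/(16\Lambda m)$.
\EndWhile
\EndFor
\State Return $h$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
There are at most $\Lambda$ epochs, and each starts with $|U|\le m$. By~\eqref{eq:n}, $k\ge1$.
Since $q\ge1$ and $\alpha_0\ge\Lambda^4/n$, an epoch makes at most $n^2$ calls before $\alpha$ exceeds $\beta/4$.

\paragraph{Exposure}
Fix an epoch. If a call increases $\alpha$ to $\alpha'$, then $\alpha'\le2\alpha$, because $q\le m$. Summing over the calls completed so far,
\[
\sum\frac q{\alpha^2}\ \le\ \sum\frac{2q}{\alpha\alpha'}\ =\ \frac{32\Lambda m}{\alpha_0}\sum\Big(\frac1\alpha-\frac1{\alpha'}\Big)\ \le\ \frac{32\Lambda m}{\alpha_0^2}.
\]
By Proposition~\ref{prop:select}, the loads of these calls sum to at most $32\Lambda^7m/(k\alpha_0)^2=32m/(\Lambda R^2)$.
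So at most $64m/\Lambda\le m/4$ indices have load above $1/(2R^2)$. By induction, every call has $|M|\ge m/2$, and so $c(M)$ is a $k$-scaling, as required.

One call adds at most $1/(\Lambda^2R^2)$ to the load of an index. Hence each index receives at most $1/R^2$ during the epoch.
The value of $R$ does not increase from one epoch to the next. Thus the algorithm, stopped at the end of a given epoch, has exposure
$\rho=\sqrt\Lambda/R\le\beta/\Lambda^{3/2}$, where $R$ is the value in that epoch.

\paragraph{Success of the Calls}
We apply Theorem~\ref{thm:reuse} to this stopped algorithm and to each of the at most $n^2$ scalings of the epoch. Since $\eta\le R^2/k$,
\[
4\Lambda\big(\eta\rho+\sqrt{\eta/k}+1/k\big)\le12\Lambda^{3/2}R/k\le\alpha_0 .
\]
So, with high probability, every call in every epoch receives a scaling of score at least $\beta-\alpha$.
By Proposition~\ref{prop:select}, with high probability no call aborts and all calls satisfy~\eqref{eq:surplus}.

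\paragraph{Error}
Fix $y$, and consider a call that satisfies~\eqref{eq:surplus}. Let $\chi_j=\mathbf 1[\sgn(v_j)\ne y_j]$ and $\gamma=\eta+2\alpha\le1/2$.
Then~\eqref{eq:surplus} says that $\sum_j|v_j|(\chi_j-\gamma)\le-\alpha q/(2\Lambda)$.
Let $Y$ be the number of points labeled after this call, and let $X$ be the number of them with $h_j\ne y_j$. For $\theta=\eps/\eta\le1$,
\[
\E\big[(1+\theta)^X(1-\theta\gamma)^Y\big]=\prod_j\Big(1+|v_j|\big((1+\theta\chi_j)(1-\theta\gamma)-1\big)\Big)\le e^{-\theta\alpha q/(2\Lambda)} .
\]
We multiply over the calls, stopping before the first one that aborts or violates~\eqref{eq:surplus}, and apply Markov's inequality to the resulting supermartingale.
With high probability,
\[
\sum\Big(X\ln(1+\theta)+Y\ln(1-\theta\gamma)+\frac{\theta\alpha q}{2\Lambda}\Big)\le\Lambda ,
\]
where the sum is over all calls. We have $\frac\theta{1+\theta}\le\ln(1+\theta)\le\theta$ and $-\ln(1-\theta\gamma)\le(1+\theta)\theta\gamma$.
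Also $(1+\theta)^2\gamma\le\eta+3\eps+8\alpha$. Therefore
\begin{equation}\label{eq:mistakes}
\sum X\ \le\ \sum(\eta+3\eps+8\alpha)Y-\sum\frac{\alpha q}{2\Lambda}+\frac{2\Lambda\eta}{\eps}.
\end{equation}

An unlabeled point contributes $1/2$ to $\loss(h)$. If the algorithm completes all epochs, there are at most $\eps n$ such points.
If it returns in Line~\ref{line:early}, then $1/2\le\eta+2\alpha$, and we charge each unlabeled point $\eta+3\eps+8\alpha$, as if it had been labeled in the current epoch.

Consider an epoch in which the final value of $\alpha$ is $\bar\alpha$. At most $m$ points are charged in it, so its terms $8\alpha$ add up to at most $8\bar\alpha m$.
Its terms $\alpha q/(2\Lambda)$ add up to at least $\alpha_0\sum q/(2\Lambda)=8(\bar\alpha-\alpha_0)m$. The difference is at most $8\alpha_0m$, and
\[
\alpha_0m=16\Lambda^4dR\le4\Lambda^4\sqrt{\eta dm}+32\Lambda^6d/\beta .
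\]
Summing over the epochs, and using~\eqref{eq:mistakes} and then~\eqref{eq:n}, we conclude that
\[
\loss(h)\le(\eta+3\eps)n+\frac{\eps n}2+O\Big(\Lambda^4\sqrt{\eta dn}+\frac{\Lambda^7d}\beta+\frac{\Lambda\eta}\eps\Big)\le(\eta+4\eps)n .\qedhere
\]
\end{proof}

\section{Application: Proper Learning of Halfspaces with Massart Noise}\label{sec:proper}

We now show that any labeling obtained with low exposure can be replaced by a halfspace. We write $h_w=(\sgn(w\cdot x_j))_{j\le n}$.

\begin{theorem}[From Labelings to Halfspaces]\label{thm:distill}
Let $h\in\{-1,0,1\}^n$ be the output of a procedure of exposure $\beta/\Lambda^{3/2}$.
Given $h$ and the same labeled sample, one can compute in $\poly(n,b)$ time a vector $w$ such that, with high probability,
$\loss(h_w)\le\loss(h)+2\eps n$.
\end{theorem}

For this theorem we set $m=\lceil\eps n/\Lambda\rceil$ and $k=m/(8d)$. By~\eqref{eq:n}, $k\ge\Lambda^7/\beta^3$.
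The following subroutine does not use the labels.

\begin{proposition}\label{prop:decode}
There is a deterministic polynomial-time algorithm that, given a rational vector $p\in[-1,1]^n$ and a partition of $[n]$ into at most $\Lambda$ classes, returns one of the following:
\begin{enumerate}[label=(\Alph*)]
\item A vector $w$ such that $p\cdot h_w\ge\|p\|_1-2\eps n$.
\item A list of at most $d+1$ sets $M$, each of size $m$ and contained in a single class, such that for at least one of them the target vector of $c(M)$ satisfies $p\cdot z^*\le0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a set $M$ of size $m$, let $G(M)=\sum_jc(M)_j\,p_j\,x_j$. These vectors have bit complexity at most some $B$ that is polynomial in the input size.
We define an oracle. Given $w$, call $j$ \emph{violated} if $\sgn(p_j)\,(w\cdot x_j)\le0$.
If every class has fewer than $m$ violated indices, then there are at most $\eps n$ in total, and we return $w$ as in (A).
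Otherwise, the oracle picks a set $M$ of $m$ violated indices in one class and reports $G(M)$. Note that $G(M)\cdot w\le0$.
If $G(M)=0$, we return the list consisting of $M$.

We run the central-cut ellipsoid method~\cite{GLS88} with this oracle, starting from the unit ball. At all times, the ellipsoid contains the set
\[
\{w:\ \|w\|_2\le1,\ G\cdot w>0\text{ for all reported }G\}.
\]
If this set is nonempty, then the system $G\cdot w\ge1$ has a solution of bit complexity $\poly(d,B)$, and so the set has volume at least $2^{-\poly(d,B)}$.
This bound does not depend on the number of reported vectors. Hence the set is empty after $\poly(d,B)$ steps.
By Gordan's theorem, $0$ is then a convex combination of the reported vectors. A basic solution of the corresponding linear program uses at most $d+1$ of them, and we return their sets.
For one of these sets, $G(M)\cdot w^*\le0$. Finally, $p\cdot z^*$ is a positive multiple of $G(M)\cdot w^*$.
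\end{proof}

Algorithm~\ref{alg:distill} maintains the synthetic labels $p$, together with weights $\omega_j$ that grow exponentially with the loads.
We write $\clip(x)$ for the point of $[-1,1]$ nearest to $x$.

\begin{algorithm}[H]
\caption{From a Labeling $h$ to a Halfspace}\label{alg:distill}
\begin{algorithmic}[1]
\State Let $p=0$, let $\omega_j=1$ for all $j$, and let $K=\beta^2k^2/320$.
\For{$2n^2$ rounds, exiting early if $\max_j\omega_j>2n$}
\State Apply Proposition~\ref{prop:decode} to $p$ and the classes $C_l=\{j:2^l\le\omega_j<2^{l+1}\}$.
\If{it returns a vector $w$}
\State Record $w$. Let $u=h-h_w$, and set $p_j\gets\clip\big(p_j+\frac\eps4\,u_j/\omega_j\big)$ for all $j$.
\Else
\State Form all vectors $\pm He_i$, where $H$ is the projection of $c(M)$ for a listed set $M$, and $i\in M$.
\State By a plain query, pick one such vector $a$ with probability proportional to $\exp\big(\frac\Lambda\beta\,a\cdot(y-p)\big)$.
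\State Let $C_l$ be the class containing the corresponding set $M$.
\State\label{line:p} Set $p_j\gets\clip\big(p_j+\frac{\beta k}4\,2^la_j/\omega_j\big)$ for all $j$.
\State\label{line:omega} Set $\omega_j\gets\omega_j(1+Ka_j^2)$ for all $j$.
\EndIf
\EndFor
\State Return a recorded $w$ that minimizes $\loss(h_w)$ (or any vector, if none was recorded).
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:distill}]
In every round there are at most $L+2\le\Lambda$ classes. The last line of the algorithm reads the labels directly, but it comes after all scalings have been chosen.
We analyze the procedure that computes $h$ and then runs the loop.

\paragraph{Exposure}
By~\eqref{eq:H}, $Ka_j^2\le1$. So, on every transcript, $\omega_j\le4n$ throughout, and $\ln\omega_j\ge\frac K2\sum a_j^2$, where the sum is over the chosen vectors.
The loop therefore puts on index $j$ a load of at most
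\[
\frac{\Lambda^2}{\beta^2}\cdot\frac{2\ln(4n)}K\ \le\ \frac{\Lambda^3}{\beta^4k^2}\ \le\ \frac{\beta^2}{\Lambda^{11}} .
\]
Its jumps are at most $4\Lambda/(\beta k)\le4\beta^2/\Lambda^6$. Thus the whole procedure has exposure $2\beta/\Lambda^{3/2}$.
The lists of type (B) contain at most $2n^2(d+1)$ sets $M$ in total, and each $c(M)$ is a $k$-scaling.
By Theorem~\ref{thm:reuse}, with high probability all of them have score at least
$\beta-4\Lambda(\beta/\Lambda^{3/2}+2/\sqrt k)\ge\beta/2$.
We need no guarantee for the other scalings computed inside the ellipsoid method. This is why $b$ does not enter the union bound.

Suppose that the listed scalings in a round of type (B) have score at least $\beta/2$. One of them has $p\cdot z^*\le0$, and for this one
\[
\beta/2\ \le\ (y-p)\cdot z^*\ =\ H(y-p)\cdot z^*\ \le\ \|H(y-p)\|_\infty .
\]
So some outcome of the query has $a\cdot(y-p)\ge\beta/2$. The chosen outcome then satisfies
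\begin{equation}\label{eq:good}
a\cdot(y-p)\ge\beta/4 ,
\end{equation}
except with probability $2n(d+1)e^{-\Lambda/4}$. From now on we assume~\eqref{eq:good} in all rounds of type (B).

\paragraph{Progress}
Call $w$ \emph{good} if $\loss(h_w)\le\loss(h)+2\eps n$. Consider the potential
\[
\Phi=\textstyle\sum_j\omega_j\big(1+(p_j-y_j)^2\big),
\]
which is initially $2n$. We show that every round either records a good vector or decreases $\Phi$ by at least $1/n$.
Clipping never increases $|p_j-y_j|$, so we may ignore it in bounding the effect of an update to $p$.

In a round of type (A), we have $p\cdot u=p\cdot h-p\cdot h_w\le2\eps n$.
If $w$ is not good, then $y\cdot u>4\eps n$, and so $u\cdot(y-p)\ge\eps n$. Since $\omega_j\ge1$ and $|u_j|\le2$, the change in $\Phi$ is at most
\[
-\frac\eps2\,u\cdot(y-p)+\frac{\eps^2}{16}\sum_j\frac{u_j^2}{\omega_j}\ \le\ -\frac{\eps^2n}4\ \le\ -\frac1n .
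\]

In a round of type (B), the vector $a$ is supported in $C_l$ and has $\|a\|_2^2\le1/k$. By~\eqref{eq:good}, Line~\ref{line:p} changes $\Phi$ by at most
\[
-\frac{\beta k}2\,2^l\,a\cdot(y-p)+\frac{\beta^2k^2}{16}\,4^l\sum_j\frac{a_j^2}{\omega_j}\ \le\ -\frac{2^l\beta^2k}{16}.
\]
After clipping, $1+(p_j-y_j)^2\le5$. So Line~\ref{line:omega} increases $\Phi$ by at most $5\cdot2^{l+1}K\|a\|_2^2\le2^l\beta^2k/32$.
The net change is at most $-\beta^2k/32\le-1$.

Until a good vector is recorded, we therefore have $\max_j\omega_j\le\Phi\le2n$, and the loop does not exit early.
Since $\Phi$ is positive, it cannot decrease by $1/n$ in each of $2n^2$ rounds. So a good vector is recorded, and the output is good.
\end{proof}

Combining the two stages gives our main result.

\begin{theorem}[Main Learning Result]\label{thm:main}
Let $\D$ be an $\eta$-Massart halfspace distribution whose examples lie in $\Z^d$ and have bit complexity at most $b$. Let $\eps,\delta\in(0,1/2)$, and put
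\[
N=\frac{\eta d}{\eps^2}+\frac{d}{\eps(1-2\eta)^3}.
\]
There is an algorithm that draws $O(N\log^{18}(N)\log(1/\delta))$ samples from $\D$, runs in time $\poly(N,b,\log(1/\delta))$, and with probability at least $1-\delta$
returns a halfspace of error at most $\eta+\eps$. Given in addition an oracle for a fixed classifier $h^\circ:\R^d\to\{\pm1\}$, it achieves error at most $\min\{\eta,\err(h^\circ)\}+\eps$.
\end{theorem}

\begin{proof}
It suffices to obtain the bounds with $O(\eps)$ in place of $\eps$, and we may assume that $\eps\le1/8$ is a power of two.
We increase $\eta$ by at most $\eps$, so that $\eta\ge\eps$, $\eta$ is a rational with $O(\log N)$ bits, and $1-2\eta$ shrinks by at most a factor of two.
This changes $N$ by at most a constant factor. We then choose $n=O(N\log^{18}N)$ sufficiently large and satisfying~\eqref{eq:n} in dimension $d+1$.

Draw $n$ samples $(x^{(j)},y_j)$, and let $x_j=j\cdot(x^{(j)},1)\in\Z^{d+1}$. These points are distinct and nonzero.
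A vector $w\in\R^{d+1}$ defines the halfspace $x\mapsto\sgn(w\cdot(x,1))$, whose empirical error is $\loss(h_w)/n$.
Condition on the unlabeled examples. Lowering the threshold of the target slightly gives a vector $w^*$ that agrees with the target on the sample and has $w^*\cdot x_j\ne0$ for all $j$.
The label flips are independent, so we are in the setting of Section~\ref{ssec:prelims}.

We run Algorithm~\ref{alg:label} and then Algorithm~\ref{alg:distill}. By Theorems~\ref{thm:label} and~\ref{thm:distill}, with high probability we obtain a halfspace of empirical error at most $\eta+6\eps$.
If $h^\circ$ is given, we also run Algorithm~\ref{alg:distill} on $h=(h^\circ(x^{(j)}))_j$, which is computed without any query, and keep the halfspace with the smaller empirical error.
When $\err(h^\circ)\le\eta$, Chebyshev's inequality and~\eqref{eq:n} show that $\loss(h)\le(\err(h^\circ)+\eps)n$ with probability $0.99$.

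Let $\eta^*=\min\{\eta,\err(h^\circ)\}$, or $\eta^*=\eta$ if no classifier is given. On the events above, our halfspace has empirical error at most $\eta^*+6\eps\le7\eta$.
By Fact~\ref{fact:vc} and~\eqref{eq:n}, its error is at most $\eta^*+7\eps$.
Taking into account the finite-precision implementation of Appendix~\ref{app:precision}, this happens with probability at least $0.9$.

Finally, we repeat the algorithm $O(\log(1/\delta))$ times on fresh samples, and select the candidate that does best on $O(\eta\log(1/\delta)/\eps^2)$ further samples.
By the multiplicative Chernoff bound, the selected halfspace has error at most $\eta^*+9\eps$ with probability at least $1-\delta$.
\end{proof}

\begin{thebibliography}{DDKWZ23}
\small
\bibitem[BBL05]{BBL05} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
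\bibitem[BLM89]{BLM89} J.~Bourgain, J.~Lindenstrauss, and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Mathematica}, 162, 1989.
\bibitem[CKMY20]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. In \emph{NeurIPS}, 2020. arXiv:2006.04787.
\bibitem[CKST24]{CKST24} G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In \emph{NeurIPS}, 2024. arXiv:2501.09851.
\bibitem[CL23]{CL23} E.~Cohen and X.~Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044, 2023.
\bibitem[Coh97]{Coh97} E.~Cohen. Learning noisy perceptrons by a perceptron in polynomial time. In \emph{FOCS}, 1997.
\bibitem[DDKWZ23]{DDKWZ23} I.~Diakonikolas, J.~Diakonikolas, D.~M. Kane, P.~Wang, and N.~Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. In \emph{COLT}, 2023. arXiv:2306.16352.
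\bibitem[DFH$^+$15]{DFHPRR15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.
\bibitem[DGT19]{DGT19} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{NeurIPS}, 2019.
\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren. Cryptographic hardness of learning halfspaces with Massart noise. In \emph{NeurIPS}, 2022.
\bibitem[DKT21]{DKT21} I.~Diakonikolas, D.~M. Kane, and C.~Tzamos. Forster decomposition and learning halfspaces with noise. In \emph{NeurIPS}, 2021. arXiv:2107.05582.
\bibitem[DTK23]{DTK23} I.~Diakonikolas, C.~Tzamos, and D.~M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In \emph{STOC}, 2023. arXiv:2212.03008.
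\bibitem[DZ24]{DZ24} I.~Diakonikolas and N.~Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. In \emph{NeurIPS}, 2024. arXiv:2501.09691.
\bibitem[For02]{For02} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65, 2002.
\bibitem[Fre75]{Fre75} D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.
\bibitem[FZ21]{FZ21} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}, 2021.
\bibitem[GLM$^+$10]{GLMRT10} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar. Differentially private combinatorial optimization. In \emph{SODA}, 2010.
\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[HKRR18]{HKRR18} U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
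\bibitem[HR10]{HR10} M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.
\bibitem[JLN$^+$20]{JLNRSS20} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. In \emph{ITCS}, 2020.
\bibitem[MN06]{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34, 2006.
\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem[NT22]{NT22} R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In \emph{COLT}, 2022.
\bibitem[Pis81]{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\end{thebibliography}

\appendix

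\section{Omitted Details on Finite Precision}\label{app:precision}

Our analysis assumes that queries are answered exactly. A run makes at most $n^5$ queries and coin tosses.
If each of them is simulated to within total variation distance $n^{-7}$, the simulated run can be coupled with the exact one so that they agree with probability at least $1-n^{-2}$.
So it suffices to check that the state has polynomial bit complexity, and that one query can be simulated to this accuracy in polynomial time.

Given the answers and the coins, the state is rational and is computed exactly. The scaling $c(M)$ and its projection $H$ depend only on $M$ and the points, and have bit complexity $\poly(n,b)$.
In Proposition~\ref{prop:select}, each of the $L$ levels multiplies the common denominator of $u_l$ by an integer with $\poly(n,b)$ bits. Emptiness of $\cP_l$ is decided by linear programming.
The loads and the parameter $\alpha$ are sums of polynomially many rationals of polynomial size.
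In Algorithm~\ref{alg:distill}, each $\omega_j$ is a product of at most $2n^2$ rationals with $\poly(n,b)$ bits.
Each $p_j$ is then a sum of at most $2n^2+1$ rationals of polynomial size.

A plain query has polynomially many outcomes, whose probabilities can be approximated directly. Consider a smoothed query.
By the Cauchy--Schwarz inequality, $\|\pi-\pi'\|_1^2\le2\Delta(\pi,\pi')$. Together with~\eqref{eq:stability}, this gives
$\|\pi(u)-\pi(u')\|_1\le2\max_o|r_o\cdot(u-u')|$. So it suffices to generate $y+\sigma g$ to inverse polynomial accuracy.
By~\eqref{eq:midpoint}, any $\tilde\pi\in\cP$ with $F_u(\tilde\pi)\ge F_u(\pi(u))-\zeta$ satisfies $\Delta(\tilde\pi,\pi(u))\le2\zeta$, and hence $\|\tilde\pi-\pi(u)\|_1\le2\sqrt\zeta$.
The function $F_u$ is concave, and $\cP$ is an explicitly given rational polytope. The ellipsoid method, run in the affine hull of $\cP$, finds such a $\tilde\pi$
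in time polynomial in the input size and $\log(1/\zeta)$~\cite{GLS88}.

\end{document}
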